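# Parameterized Inapproximability of the Min-Toll-Booth Problem with Two Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-toll-booth problem asks for the fewest tolled arcs that turn an optimal flow of a non-atomic routing game into a Nash flow. If $k$ of the $m$ arcs suffice, exhaustive search finds them in time $m^{O(k)}$. We study what can be achieved in fixed-parameter time, and show that with two commodities one cannot do much better than tolling every arc. For every $\varepsilon>0$, no algorithm that is fixed-parameter tractable in $k$ has approximation factor $m^{1-\varepsilon}$, unless Clique has a randomized fixed-parameter algorithm. Under the weaker assumption FPT $\ne$ W[1], no deterministic fixed-parameter algorithm finds a solution whose size is bounded by a computable function of $k$. Both results hold for acyclic networks with affine latencies in which the optimum uses every arc. They also hold for one origin-destination pair with two classes of players.

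## 1 Introduction

Tolls can make selfish drivers follow an optimal traffic pattern, but every tolled road needs equipment. Hearn and Ramana [14] therefore asked for the smallest set of toll booths that does the job. The answer matters most when this set is small. If a handful of booths would remove all inefficiency from a large network, a planner would gladly spend time exponential in that handful, and might accept many times more booths than necessary.

Harks, Schäfer and Sieg [13] studied the approximability of this problem. They proved lower bounds and gave an LP-based algorithm whose guarantee depends on the size of the optimal tolls. In their experiments few booths were needed and the algorithm came close to the optimum. It is natural to hope that instances with a small optimum admit some general guarantee. We show that, under standard assumptions, this hope fails already for two commodities.

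**Network Routing Games.** An instance $I$ consists of a directed network $G=(V,A)$ with $m$ arcs, a latency function $\ell_a$ for every arc, and a set of commodities. Commodity $i$ has an origin $s_i$, a destination $t_i$, a demand and a toll sensitivity $\gamma_i>0$. A feasible flow $f$ is *optimal* if it minimizes $\sum_a f_a\ell_a(f_a)$.

Write $c_a=\ell_a(f_a)$. Tolls $\tau\in\mathbb R^A_{\ge0}$ *induce* $f$ if every commodity $i$ uses only paths that are shortest under $c+\gamma_i\tau$. For a function $x$ on the vertices and an arc $a=uv$, let $\Delta_a x=x(v)-x(u)$. By [13, Proposition 1], $\tau$ induces $f$ if and only if there are labels $\delta_i:V\to\mathbb R$ such that, for all $i$ and $a$,

$$\Delta_a\delta_i\le c_a+\gamma_i\tau_a,\qquad\text{with equality if commodity } i \text{ uses } a. \tag{1}$$

**Min-Toll-Booth Problem.** Let $\mathrm{OPT}(I)$ be the least number of arcs with positive toll, over all toll vectors that induce an optimal flow. On the instances we construct, the value is the same if the optimal flow produced by the reduction is prescribed in the input, as in [13].

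We call an instance *restricted* if $G$ is acyclic, the latencies are affine with positive slopes, the optimum uses every arc, and it is of one of two types.

- *Type I:* there are two commodities and $\gamma_1=\gamma_2=1$.
- *Type II:* there are two commodities with the same origin and the same destination, and $\gamma_1=1$, $\gamma_2=2$.

A *fixed-parameter* algorithm receives $I$ and an integer $k$ and runs in time $T(k)|I|^{O(1)}$ for a computable $T$. It has approximation factor $\alpha$ if it finds a solution with at most $\alpha k$ booths whenever $\mathrm{OPT}\le k$. Clique, parameterized by the size of the clique, is W[1]-complete [9].

**Our Results.** The first two results hold for restricted instances of either type.

1. For every $\varepsilon>0$, no fixed-parameter algorithm has approximation factor $m^{1-\varepsilon}$, unless Clique has a randomized fixed-parameter algorithm. Under the randomized Exponential Time Hypothesis, even time $T(k)|I|^{O(k^c)}$ does not suffice, for some $c=c(\varepsilon)>0$ (Theorem 2).

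2. Unless FPT = W[1], no deterministic fixed-parameter algorithm distinguishes $\mathrm{OPT}\le k$ from $\mathrm{OPT}>g(k)$, for any computable $g$ (Theorem 3).

3. The first bound is essentially tight. A simple fixed-parameter algorithm has factor $\lceil m^{1-1/k}\rceil$ for any prescribed flow and any number of commodities (Proposition 1).

The lower bounds concern inducing the optimum exactly. They do not cover a single homogeneous commodity.

The main difficulty is to keep the intended solution small. Its size must depend only on the size of the clique, while every solution of a no-instance must toll $m^{1-\varepsilon}$ arcs. We encode probability distributions as tolls, so that a point mass costs a bounded number of booths. A bounded number of hash functions then forces one of these distributions to have polynomially large support when there is no clique.

**Related Work.** The closest work is [13]. It proves a lower bound of $2^{\Omega(\log^{1-\varepsilon}|V|)}$ for polynomial-time algorithms, assuming NP $\not\subseteq$ ZPP, for prescribed paths and an unbounded number of commodities. The proof is by reduction from directed multicut [8]. That route cannot give our results, since a multicut of size $O(\mathrm{OPT}^2)$ can be found in polynomial time [11].

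Bai, Hearn and Lawphongpanich [2] proved NP-hardness for optimal flows. For one commodity, Basu, Lianeas and Nikolova [4] proved a lower bound of $1.1377$, and NP-hardness when all arcs are used. They also gave an exact algorithm for series-parallel networks. By [13, Theorem 1], the version with prescribed paths contains the length-bounded cut problem. That problem is W[1]-hard to solve exactly [10] and has no polynomial-time constant-factor approximation under the Unique Games Conjecture [18]. Klimm and Matuschke [17] study the different question of which sets of arcs can induce every solution. We know of no published parameterized inapproximability result for toll booths.

Approximation within any function of the parameter has been ruled out for monotone circuit satisfiability [19] and for dominating set [16]. Our Lemma 5 is related to the "baby" versions of the PCP theorem and of the parameterized inapproximability hypothesis [3, 12]. Those results exclude lists of constant size under a weak consistency requirement. We exclude lists of polynomial size, but require distributions with matching marginals.

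Several ingredients are borrowed: hash trees [20], lossless expansion [6], the use of polynomials to obtain expansion of small sets (cf. [1]), and the local distributions of Sherali and Adams [21]. Sharing a linear system between two commodities is in the spirit of Itai [15].

## 2 Common Tension Problem

We first isolate the combinatorial problem that two commodities can express. A *pair* consists of two acyclic digraphs $G_1=(V_1,E)$ and $G_2=(V_2,E)$ with disjoint vertex sets and the same nonempty arc set, together with a set $E_0\subseteq E$ of *marked* arcs. Thus every $e\in E$ has a tail and a head in each graph. Each $G_i$ has a source and a sink, and every vertex and arc lies on a path between them.

A *common tension* is a vector $\tau\in\mathbb R^E_{\ge0}$ for which there are potentials $y_i:V_i\to\mathbb R$ with $\tau_e=\Delta_e y_1=\Delta_e y_2$ for all $e$. Its *value* is the increase of $y_1$ from source to sink. It is a *common cut* if both potentials are $0/1$-valued, with $0$ at the source and $1$ at the sink. The size of a common cut is the size of its support.

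**Theorem 1.** *Given a pair and integers $W,\rho\ge1$, one can construct a restricted instance of either type with*
$$m\le 18\rho\,|E|\max(|E_0|,W)^\rho$$
*arcs, in time polynomial in this bound, such that:*

*(i) If the pair has a common cut of size at most $\kappa$, then $\mathrm{OPT}\le(6\kappa)^\rho$.*

*(ii) If every common tension of positive value is positive on at least $W$ marked arcs, then $\mathrm{OPT}\ge W^\rho$.*

**Nested Networks.** We build networks whose arcs have colour 1, colour 2, or both. A *bundle* of level $j$ consists of $W^j$ parallel arcs. The *frame* of level $j$ has vertices $v^\uparrow,v^\downarrow$ for $v\in V_1\cup V_2$ and vertices $e',e''$ for $e\in E$. All its bundles have level $j$, and its arcs are as follows.

- For each $e\in E$, there is a *shared* arc $e'e''$ with both colours.
- For each $v\in V_i$, there is a bundle of colour $i$ from $v^\uparrow$ to $v^\downarrow$.
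- For each arc $e=uv$ of $G_i$, there are single arcs $u^\uparrow v^\uparrow$ and $u^\downarrow v^\downarrow$, a bundle from $u^\uparrow$ to $e'$, and a bundle from $e''$ to $v^\downarrow$. All of these have colour $i$.

The terminal $s_i$ is the upper copy of the source of $G_i$, and $t_i$ is the lower copy of its sink.

Let $\mathcal N_1$ be the frame of level 1. For $j>1$, the network $\mathcal N_j$ consists of the frame of level $j$ and one copy of $\mathcal N_{j-1}$ for each marked arc $e$. If $e=uv$ in $G_i$, then the terminals $s_i,t_i$ of this copy are identified with $u^\uparrow,v^\downarrow$. The terminals of $\mathcal N_j$ are those of its outer frame.

Since $|V_i|\le2|E|$, a frame of level $j$ has at most $13|E|W^j$ arcs. There are $|E_0|^{\rho-j}$ such frames in $\mathcal N_\rho$. Hence $\mathcal N_\rho$ has at most $13\rho|E|\max(|E_0|,W)^\rho$ arcs.

Let $A_i$ be the set of arcs that have colour $i$. Every arc of $A_i$ lies on an $s_i,t_i$-path within $A_i$. A vector $\tau\ge0$ on the arcs is *balanced* if there are potentials $x_1,x_2$ with $\tau_a=\Delta_a x_i$ for all $a\in A_i$ and $i=1,2$. Its value is $x_1(t_1)-x_1(s_1)$.

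**Lemma 1.** *Under the hypothesis of (i), $\mathcal N_j$ has a balanced vector with support of size at most $(6\kappa)^j$, whose potentials are $0/1$-valued with $x_i(s_i)=0$ and $x_i(t_i)=1$. Under the hypothesis of (ii), every balanced vector of positive value in $\mathcal N_j$ has support of size at least $W^j$.*

*Proof.* Both parts are by induction on $j$. Let $y_1,y_2$ be the potentials of a common cut. On the outer frame, set $x_i(v^\uparrow)=x_i(v^\downarrow)=y_i(v)$ for $v\in V_i$. For $e=uv$ in $G_i$, set $x_i(e')=y_i(u)$ and $x_i(e'')=y_i(v)$. All bundles then have toll zero, and each arc of the cut accounts for five tolled arcs of the frame.

If a marked arc is in the cut, use the inductive solution in its copy of $\mathcal N_{j-1}$. Otherwise extend each $x_i$ by a constant over the colour-$i$ part of the copy. Set $x_i=0$ on vertices that meet no arc of $A_i$. The support has size at most $5\kappa+\kappa(6\kappa)^{j-1}\le(6\kappa)^j$.

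Now let $\tau$ be balanced with positive value. All arcs of a bundle have the same toll, so we are done if a bundle of the outer frame is tolled. Otherwise the tolls on the shared arcs of the outer frame form a common tension of positive value, with potentials $y_i(v)=x_i(v^\uparrow)=x_i(v^\downarrow)$. It is positive on at least $W$ marked arcs, which settles the case $j=1$.

For $j>1$, the restriction of $\tau$ to the copy attached to such an arc $e$ is balanced, with value $\tau_{e'e''}>0$. These copies are arc-disjoint, and each contains at least $W^{j-1}$ tolled arcs. □

To keep each commodity on its own colour, we use two integer functions on the vertices of $\mathcal N_\rho$. Let $n_1=\max(|V_1|,|V_2|)$. Choose $o:V_1\cup V_2\to\{0,\dots,n_1-1\}$ strictly increasing along arcs, with value $0$ at both sources and $n_1-1$ at both sinks. In a frame of level $j$ put
$$\sigma(v^\uparrow)=-jn_1+o(v),\qquad \sigma(e')=0,\qquad \sigma(e'')=1,\qquad \sigma(v^\downarrow)=jn_1+o(v).$$
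An identified vertex takes its value from the outermost frame that contains it. This lowers $\sigma$ at the terminals $s_i$ of an inner frame, which have no entering arcs in that frame. It raises $\sigma$ at the terminals $t_i$, which have no leaving arcs there. Hence $\Delta_a\sigma\ge1$ for every arc, and $\mathcal N_\rho$ is acyclic.

Let $\varphi=\sigma$ on copies of $V_1$, let $\varphi=-\sigma$ on copies of $V_2$, and let $\varphi=0$ on all vertices $e',e''$. Then

$$\Delta_a\varphi\ge1\ \text{ on } A_1\setminus A_2,\qquad \Delta_a\varphi=0\ \text{ on } A_1\cap A_2,\qquad \Delta_a\varphi\le-1\ \text{ on } A_2\setminus A_1. \tag{2}$$

**Proof of Theorem 1.** We specify the flow and the arc costs first, and choose the latencies afterwards.

*Flow and costs.* Add an arc $a_0$ from $s_1$ to $t_1$ to $\mathcal N_\rho$. For each $i$ and each $a\in A_i$, commodity $i$ sends one unit along an $s_i,t_i$-path in $A_i$ through $a$. Commodity 1 sends one further unit along $a_0$. This defines the demands and a flow $f$ that uses every arc.

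Put $\Lambda=2\max|\varphi|+2$, $\pi_1=\Lambda\sigma+\varphi$ and $\pi_2=\Lambda\sigma-\varphi$. Define
$$c_a=\Lambda\Delta_a\sigma+|\Delta_a\varphi|\quad(a\ne a_0),\qquad c_{a_0}=\Delta_{a_0}\pi_1+1 .$$
By (2) and $\varphi(t_1)>\varphi(s_1)$,

$$c_a=\Delta_a\pi_i\ \text{ for } a\in A_i,\qquad c_a\ge\Delta_a\pi_i+2\ \text{ if commodity } i \text{ does not use } a. \tag{3}$$

*Inducing $f$.* Let $\gamma_1=1$ and $\gamma_2\in\{1,2\}$, and write labels in the form $\delta_i=\pi_i+\gamma_ix_i$. Comparing (1) with (3) gives three facts.

(a) If $\tau$ induces $f$, then it is balanced on $\mathcal N_\rho$. The equality on $a_0$ shows that its value is $1+\tau_{a_0}>0$. Under the hypothesis of (ii), it therefore tolls at least $W^\rho$ arcs.

(b) Under the hypothesis of (i), the vector from Lemma 1 with $\tau_{a_0}=0$ induces $f$. All required equalities hold. On the remaining arcs $\gamma_i\Delta_ax_i\le2$, which the slack in (3) absorbs.

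(c) In every case, $f$ is induced by the tolls $\tau'_a=\Delta_a\sigma$ for $a\neq a_0$ and $\tau'_{a_0}=\Delta_{a_0}\sigma-1$. Here we take $x_1=x_2=\sigma$.

*One origin-destination pair.* For Type II we need four more arcs. The integer $Z=\max_{i,v}|\pi_i(v)|+2\max_v|\sigma(v)|$ bounds the absolute values of the labels in (b) and (c). Add vertices $s,t$ with $\sigma(s)=\sigma(s_1)-7Z$ and $\sigma(t)=\sigma(t_1)+7Z$, and recall that $\sigma(s_1)=\sigma(s_2)$ and $\sigma(t_1)=\sigma(t_2)$. Extend the paths of commodity $i$ by new arcs $ss_i$ and $t_it$. These arcs cost $7Z\Lambda$ for $i=1$ and $7Z\Lambda+6Z$ for $i=2$.

In (b) and (c), charge a toll of $4Z$ on $ss_1$ and on $t_1t$. At either end, commodity 1 now finds its own arc cheaper than the other one by $6Z-4Z=2Z$. Commodity 2 finds its own arc cheaper by $8Z-6Z=2Z$. Define $\delta_i(s)$ and $\delta_i(t)$ by equality on the arcs of commodity $i$. Since the old labels differ by at most $2Z$, condition (1) holds on all four new arcs.

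Fact (a) is unaffected. The solution in (b) has two more booths. The count in Lemma 1 leaves room for them. For $\rho\ge2$ we have $5\kappa+\kappa(6\kappa)^{\rho-1}+2\le(6\kappa)^\rho$, and for $\rho=1$, $\kappa\ge2$ we have $5\kappa+2\le6\kappa$. The case $\rho=\kappa=1$ can be detected in polynomial time by trying each arc. In that case hypothesis (ii) can hold only if $W=1$. We may then output two parallel arcs with latencies $2x$ and $x+2$ and one unit of demand per class, an instance with $\mathrm{OPT}=1$.

*Latencies.* For both types, every arc satisfies $\Lambda\Delta_a\sigma\le c_a<2\Lambda\Delta_a\sigma$. Set
$$\ell_a(x)=2(c_a-\Lambda\Delta_a\sigma)+(2\Lambda\Delta_a\sigma-c_a)\,x/f_a .$$
The intercept is nonnegative, the slope is positive, and $\ell_a(f_a)=c_a$. The marginal latency at $f_a$ is $2\Lambda\Delta_a\sigma$. All paths with the same endpoints thus have the same marginal latency, so $f$ is optimal. By strict convexity, every optimal flow has the arc values $f_a$.

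It remains to check that tolls $\tau$ inducing some optimal flow $\tilde f$ also induce $f$. For a flow $h$ with commodity parts $h^i$, let $\Phi(h)=\sum_i\gamma_i^{-1}\sum_ac_ah^i_a$. The flows $f$ and $\tilde f$ pay the same total toll under any toll vector. Since $\tau$ induces $\tilde f$, we get $\Phi(\tilde f)\le\Phi(f)$, with equality only if $\tau$ induces $f$. Since $\tau'$ induces $f$, we get $\Phi(f)\le\Phi(\tilde f)$. Thus $\tau$ induces $f$, and (a) and (b) give the theorem. At most five arcs were added to $\mathcal N_\rho$, so the bound on $m$ holds. □

## 3 Lossless Hash Trees

Let $p\ge2$ be a power of two, and fix a complete binary tree with leaves $1,\dots,p$. Let $\Sigma$ be an alphabet of size $q$. For a node $v$, write $\Sigma^v$ for the set of strings indexed by the leaves below $v$. The children of an inner node $v$ are $v'$ and $v''$.

A *hash tree* assigns a function $h_v:\Sigma^2\to\Sigma$ to each inner node. It defines maps $H_v:\Sigma^v\to\Sigma$ as follows. At a leaf, $H_v$ is the identity. At an inner node,
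$$P_v(z)=(H_{v'}(z),H_{v''}(z)),\qquad H_v(z)=h_v(P_v(z)),$$
where each map reads only its own coordinates of $z$.

Put $\eta=p^{-5}$. A family of $D$ hash trees, indexed by a superscript $d\in[D]$, is *$L$-lossless* if for every inner node $v$ and every $S\subseteq\Sigma^v$ with $|S|\le L$,

$$\sum_{d=1}^D\bigl(|P^d_v(S)|-|H^d_v(S)|\bigr)\le\eta D|S|. \tag{4}$$

It is essential that $D$ will depend only on $p$, and not on $L$ or $q$. No member of such a small family need be injective on $S$. However, one of them can be inverted on most of the mass of any distribution on $S$.

**Lemma 2.** *Suppose the family is $L$-lossless, and let $\xi$ be a random string in $\Sigma^v$ with support of size at most $L$. Then there are $d\in[D]$ and $F:\Sigma\to\Sigma^v$ with $\Pr[F(H_v^d(\xi))\ne\xi]\le p^{-4}$.*

*Proof.* For a map $M$, let $\mathrm{err}(M)$ be the least probability of error in recovering, from $M(\xi)$, the coordinates of $\xi$ that $M$ reads. We show by induction that the average of $\mathrm{err}(H^d_v)$ over $d$ is at most $\eta$ times the number of inner nodes in the subtree of $v$. This suffices, and it is trivial at a leaf.

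Let $v$ be an inner node. List the support of $\xi$ as $z_1,\dots,z_s$, with masses $\nu_1\ge\dots\ge\nu_s$, and put $\nu_{s+1}=0$. An optimal decoder returns the first string in each fibre. Hence
$$\sum_d\bigl(\mathrm{err}(H^d_v)-\mathrm{err}(P^d_v)\bigr)=\sum_j\nu_jb_j,$$
where $b_j$ counts the indices $d$ for which $z_j$ is first in its fibre of $P^d_v$ but not in its fibre of $H^d_v$. Applying (4) to $\{z_1,\dots,z_j\}$ gives $b_1+\dots+b_j\le\eta Dj$. Summation by parts yields
$$\sum_j\nu_jb_j\le\eta D\sum_j j(\nu_j-\nu_{j+1})=\eta D .$$
Finally, $\mathrm{err}(P^d_v)\le\mathrm{err}(H^d_{v'})+\mathrm{err}(H^d_{v''})$, because the two halves of $\xi$ can be decoded separately. Each half has support of size at most $L$, so the induction hypothesis applies. □

**Random Construction.** Random functions are lossless on sets of polynomial size.

**Lemma 3.** *Let $D=4p^6$ and $q\ge(3p^5L)^2$. If all functions $h_v^d$ are chosen independently and uniformly, then the family is $L$-lossless with probability at least $0.95$.*

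*Proof.* Fix $v$ and a set $S$ of size $s\in[L]$, and condition on all functions strictly below $v$. For each $d$, reveal the values of $h^d_v$ on $P^d_v(S)$ one at a time. There are at most $Ds$ draws. Each repeats an earlier value of the same function with conditional probability at most $L/q$.

The left side of (4) is the number of repeats, and the right side is $4ps$. So (4) fails with probability at most
$$\binom{Ds}{4ps}\Bigl(\frac Lq\Bigr)^{4ps}\le\Bigl(\frac{3p^5L}{q}\Bigr)^{4ps}\le q^{-2ps}.$$
There are fewer than $p$ inner nodes, and at most $q^{ps}$ sets of size $s$ for each. The total failure probability is at most $p\sum_{s\ge1}q^{-ps}\le2p/q^2<0.05$. □

**Deterministic Construction.** If $L$ is a function of the parameter, randomness is not needed.

**Lemma 4.** *Let $D=(2p^5)^{p-1}$. There is a computable function $q_0(p,L)$ such that, for every prime $q\ge q_0$, an $L$-lossless family of $D$ hash trees over $\Sigma=\mathbb F_q$ can be constructed in time $T(p,L)\,q^{O(1)}$, with $T$ computable.*

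*Proof.* Put $D_0=2p^5$. Consider tuples $Q_1,\dots,Q_{D_0}$ of bivariate polynomials of total degree less than $L$, with $M$ coefficients altogether. A *pattern* consists of a number $s\le L$ and $D_0$ forests on $[s]$ with $2s+1$ edges in total. Distinct points $z_1,\dots,z_s$ of the plane *realize* it if $Q_d(z_i)=Q_d(z_j)$ for every edge $ij$ of the $d$-th forest.

Work over $\mathbb C$ first. A polynomial of degree less than $L$ can take arbitrary values at $s$ distinct points. For fixed points, a pattern therefore imposes $2s+1$ independent linear conditions on the coefficients. The choices of points and coefficients that realize the pattern form a constructible set of dimension at most $2s+M-(2s+1)=M-1$. Its projection to $\mathbb C^M$ lies in a proper subvariety. There are finitely many patterns and $\mathbb Z^M$ is Zariski dense, so for some integer tuple no pattern is realized over $\mathbb C$.

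Realizability is expressed by polynomial equations with integer coefficients, since $z_i\neq z_j$ can be written as $\langle w_{ij},z_i-z_j\rangle=1$ with new variables $w_{ij}$. By the Nullstellensatz, each unrealizable pattern has a certificate: an integer polynomial combination of its equations that equals a nonzero integer. Exhaustive search finds an integer tuple together with certificates for all patterns. Let $q_0$ exceed the absolute values of these nonzero integers. Then no pattern is realized over $\mathbb F_q$ for any prime $q\ge q_0$.

It follows that $\sum_d(|S|-|Q_d(S)|)\le2|S|$ for every $S\subseteq\mathbb F_q^2$ with $|S|\le L$. Otherwise spanning trees of the fibres would contain a realized pattern.

Take the family of all assignments of $Q_1,\dots,Q_{D_0}$ to the inner nodes. To verify (4) at $v$, fix the functions at all other nodes and average over $h_v$. The average loss is at most $2|P_v(S)|/D_0\le\eta|S|$. □

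## 4 Encoding Cliques as Common Tensions

Let $\Gamma$ be a graph on $N$ vertices in which we seek a clique of size $p\le N$. By adding universal vertices we may assume that $p\ge2$ is a power of two. Fix an alphabet $\Sigma\supseteq V(\Gamma)$ of size $q$ and a family of $D\ge p$ hash trees.

**Variables and Tables.** We introduce variables $X_1,\dots,X_p$, and a variable $Y_{v,d}$ for every inner node $v$ and every $d\in[D]$. At a leaf $v$ we read $Y_{v,d}$ as $X_v$. These at most $pD$ variables range over $\Sigma$ and are called *names*. They are subject to the constraints
$$X_iX_j\in E(\Gamma)\quad(i<j),\qquad Y_{v,d}=h^d_v(Y_{v',d},Y_{v'',d}).$$
We also allow further variables, called *probes*. Each probe is constrained to equal a given function of one name. Let $n_0$ be an upper bound on the total number of variables. A $p$-clique extends to an assignment that satisfies all constraints.

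For each nonempty set $U$ of at most five variables, the *table* $\Omega_U$ consists of the assignments to $U$ that satisfy all constraints within $U$. A *consistent family* has a probability distribution $\mu_U$ on every $\Omega_U$, such that $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$.

In a consistent family, an event involving at most five variables has a well-defined probability. There need not be a joint distribution of all variables, so we apply union bounds only inside one table.

**Lemma 5.** *Suppose the hash family is $R^2$-lossless. If there is a consistent family in which every name has support of size at most $R$, then $\Gamma$ has a $p$-clique.*

*Proof.* Let $\theta_0=0$ and $\theta_j=4\theta_{j-1}+p^{-4}$. For every node $v$ of height $j$ we construct a name $Y_v^*$ and a map $F_v:\Sigma\to\Sigma^v$ such that

$$\Pr\bigl[Y_{u,d}\ne H^d_u(F_v(Y^*_v))\bigr]\le\theta_j\quad\text{for all } d \text{ and all } u \text{ in the subtree of } v. \tag{5}$$

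At a leaf, take $Y_v^*=X_v$ and the identity map.

Let $v$ be an inner node, and put $\xi=(F_{v'}(Y^*_{v'}),F_{v''}(Y^*_{v''}))$. This is a function of two variables, so it is a random string in $\Sigma^v$ with support of size at most $R^2$. We claim that

$$\Pr[Y_{u,d}\ne H^d_u(\xi)]\le2\theta_{j-1}\quad\text{for all } d \text{ and all } u \text{ in the subtree of } v. \tag{6}$$

For $u\ne v$ this follows from (5) for a child. For $u=v$, work in the table of $Y^*_{v'},Y^*_{v''},Y_{v',d},Y_{v'',d},Y_{v,d}$. Except with probability $2\theta_{j-1}$, we have $(Y_{v',d},Y_{v'',d})=P^d_v(\xi)$. The hash constraint then gives $Y_{v,d}=H^d_v(\xi)$.

By Lemma 2, there are $d^*$ and $F_v$ with $\Pr[F_v(H^{d^*}_v(\xi))\ne\xi]\le p^{-4}$. Set $Y_v^*=Y_{v,d^*}$. In the table of $Y^*_{v'},Y^*_{v''},Y^*_v$, inequality (6) gives
$$\Pr[F_v(Y^*_v)\ne\xi]\le2\theta_{j-1}+p^{-4}.$$
Add $Y_{u,d}$ to this table and use (6) once more. This proves (5) for $v$.

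Now let $v$ be the root and put $\zeta=F_v(Y_v^*)$. The root has height $\log_2p$, so (5) gives $\Pr[X_i\ne\zeta_i]\le p^2\cdot p^{-4}/3$ for every $i$. In the table of $Y^*_v,X_i,X_j$, the values of $X_i$ and $X_j$ are always adjacent. Hence $\zeta_i\zeta_j$ fails to be an edge with probability at most $2/(3p^2)$.

These $\binom p2$ events depend only on $Y_v^*$, so a union bound applies to them. Their probabilities sum to less than $1/3$. Some value of $\zeta$ is therefore a clique. □

**From Tables to a Pair.** The graph $G_1$ will make copies of table entries equal, and $G_2$ will compare marginals.

**Lemma 6.** *Let $\kappa=10n_0^5$. In time polynomial in $n_0$ and $q$, one can either conclude that $\Gamma$ has no $p$-clique or construct graphs $G_1,G_2$ of a pair with $|E|\le\kappa q^5$ such that:*

*(i) If $\Gamma$ has a $p$-clique, then there is a common cut of size at most $\kappa$.*

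*(ii) Every arc is labelled by a table entry. A common tension of value 1 is constant on the arcs with a given label. These values, with 0 for entries that label no arc, form a consistent family.*

*Proof.* A *link* $\lambda=(U,U')$ consists of two tables with $U'\subset U$ and $|U'|=|U|-1$. There are at most $5n_0^5$ links, and every table belongs to one.

As long as possible, choose a link and delete an entry of $\Omega_U$ whose restriction is missing from $\Omega_{U'}$, or an entry of $\Omega_{U'}$ that has no extension in $\Omega_U$. Restrictions of a satisfying assignment are never deleted. So if a table becomes empty, there is no $p$-clique. Otherwise every restriction map $\Omega_U\to\Omega_{U'}$ is now well defined and onto.

For each link $\lambda$ and each remaining entry $\omega$ of either of its tables, create an arc $(\lambda,\omega)$ with label $\omega$. Each graph consists of chains joined in parallel between its source and sink. A chain is a sequence of steps in series.

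- In $G_1$ there is a chain for each table $U$, with a step for each $\omega\in\Omega_U$. The step consists of all arcs with label $\omega$, in parallel.
- In $G_2$ there is a chain for each link $\lambda=(U,U')$, with a step for each $\omega'\in\Omega_{U'}$. The step consists of the arc $(\lambda,\omega')$ in parallel with a path. This path is formed by the arcs $(\lambda,\omega)$ for the extensions $\omega\in\Omega_U$ of $\omega'$.

Consider a common tension of value 1. By $G_1$, arcs with the same label have the same value, and the values in each table sum to 1. By $G_2$, marginals agree along every link, and hence for all $U'\subseteq U$. This proves (ii).

For (i), select in every table the restriction of a satisfying assignment. Give value 1 to the arcs with selected labels, which are two per link, and value 0 to all others. In both graphs, every source-sink path then contains exactly one arc of value 1. This is a common cut. □

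## 5 Hardness and Inapproximability

**Near-Linear Factors.** Lemma 5 gives a name with large support, but this support is only a small power of the alphabet size. We use probes to map it onto a large part of a smaller range. The nesting in Theorem 1 then makes the size of the tables negligible.

The randomized Exponential Time Hypothesis states that 3-SAT has no bounded-error algorithm running in time subexponential in the number of variables. It implies that $p$-Clique has no bounded-error algorithm with running time $T(p)N^{o(p)}$ for computable $T$ [7].

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and one of the two types. Consider the problem of distinguishing $\mathrm{OPT}\le k$ from $\mathrm{OPT}>k\,m^{1-\varepsilon}$ on restricted instances of this type.*

*(a) It has no bounded-error fixed-parameter algorithm, unless Clique has one.*

*(b) For some $c=c(\varepsilon)>0$, it has no bounded-error algorithm with running time $T(k)|I|^{O(k^c)}$, for any computable $T$, unless the randomized Exponential Time Hypothesis fails.*

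*Proof.* Choose an integer $\rho\ge3$ with

$$\rho^2-2\rho>(1-\varepsilon)(\rho^2+31\rho+2). \tag{7}$$

Given $\Gamma$ and $p$, set
$$D=4p^6,\qquad n_0=(1+8\rho)pD,\qquad \kappa=10n_0^5,\qquad B=N+6\kappa,$$
$$W=B^{\rho-1},\qquad R=B^\rho,\qquad q=B^{6\rho},\qquad k=(6\kappa)^\rho .$$
Note that $B\ge\max(3p^5,18\rho,n_0)$. Choose $D$ random hash trees over an alphabet of size $q$. Since $q\ge(3p^5R^2)^2$, Lemma 3 shows that they are $R^2$-lossless with probability at least $0.95$.

Also choose $8\rho$ independent uniformly random maps $\psi_j:\Sigma\to[R]$. Call them *good* if every $R$-element subset of $\Sigma$ has more than $W$ images under some $\psi_j$. Take a union bound over the subset and over $8\rho$ target sets of size $W$. The maps fail to be good with probability at most
$$q^R\,R^{8\rho W}\,(W/R)^{8\rho R}=B^{\,6\rho R+8\rho^2R/B-8\rho R}\le B^{-\rho R}<0.05 .$$

For each name $Y$ and each $j$, introduce a probe equal to $\psi_j(Y)$. Apply Lemma 6, and stop if it reports that there is no clique. For each remaining entry of a table that consists of a single probe, mark one arc with that label. Then
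$$|E_0|\le n_0R\le B^{\rho+1},\qquad |E|\le\kappa q^5\le B^{30\rho+1}.$$
Theorem 1 produces a restricted instance with $m\le B^{\rho^2+31\rho+2}$. The whole construction takes time polynomial in $N$.

If $\Gamma$ has a $p$-clique, then $\mathrm{OPT}\le k$ by Lemma 6(i) and Theorem 1(i), whatever the random choices.

Suppose $\Gamma$ has no $p$-clique. With probability at least $0.9$, the hash family is $R^2$-lossless and the maps are good. Take any common tension of positive value and scale it to value 1. By Lemma 6(ii) it gives a consistent family. By Lemma 5 some name has support larger than $R$. One of its probes then has support larger than $W$, so the tension is positive on at least $W$ marked arcs. Theorem 1(ii) and (7) give
$$\frac{\mathrm{OPT}}{k}\ge\frac{W^\rho}{B^\rho}=B^{\rho^2-2\rho}>m^{1-\varepsilon}.$$

Since $k=O(p^{35\rho})$ depends only on $p$, part (a) follows. For (b), take $c=1/(36\rho)$. Then $k^c=o(p)$, and an algorithm as in (b) would decide $p$-Clique in time $T'(p)N^{o(p)}$ for a computable $T'$. □

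**Factors Depending on the Parameter.** For a deterministic reduction we replace Lemma 3 by Lemma 4. Neither probes nor nesting are needed.

**Theorem 3.** *Let $g$ be computable and fix one of the two types. Unless FPT = W[1], no deterministic fixed-parameter algorithm distinguishes $\mathrm{OPT}\le k$ from $\mathrm{OPT}>g(k)$ on restricted instances of this type.*

*Proof.* Given $\Gamma$ and $p$, set
$$D=(2p^5)^{p-1},\qquad n_0=pD,\qquad\kappa=10n_0^5,\qquad k=6\kappa,\qquad W=g(k)+1 .$$
These numbers depend only on $p$. Let $q$ be the least prime that is at least $\max(N,q_0(p,W^2))$. Construct a $W^2$-lossless family by Lemma 4. Apply Lemma 6, mark all arcs, and apply Theorem 1 with $\rho=1$. This takes time $T(p)N^{O(1)}$ for a computable $T$.

If $\Gamma$ has a $p$-clique, then $\mathrm{OPT}\le k$. Otherwise, Lemma 5 with $R=W$ shows that every common tension of positive value has more than $W$ positive entries. Hence $\mathrm{OPT}\ge W>g(k)$. □

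**Approximation Algorithm.** The constant $\varepsilon$ in Theorem 2 cannot be replaced by a function that decays much faster than $1/k$. This follows from the standard device of searching over blocks of variables (cf. [5]).

**Proposition 1.** *Consider any number of heterogeneous commodities and a given flow $f$ with rational data. If $f$ can be induced with $k\ge1$ booths, then inducing tolls on at most $k\lceil m^{1-1/k}\rceil$ arcs can be found in time $2^k|I|^{O(1)}$.*

*Proof.* Partition the arcs into $\lceil m^{1/k}\rceil$ blocks of size at most $\lceil m^{1-1/k}\rceil$. For every union of at most $k$ blocks, test by linear programming whether (1) has a solution with $\tau=0$ outside the union. At most $\lceil m^{1/k}\rceil^k\le2^km$ tests are needed, and one of the unions contains the support of a solution with $k$ booths. □
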